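# Optimal Concentration of Non-Isotropic Random Tensors with Lipschitz Non-Linearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even and Massoulié (2021) bounded the uniform deviation of a product of $r$ bounded Lipschitz functions of subgaussian linear forms. They conjectured that the logarithm of the dimension and the higher-order effective dimension in their bound are unnecessary. Later work found the optimal rate for linear factors, but that rate does not use boundedness. We determine the worst-case deviation, up to constants depending only on $r$, for every spectrum, sample size, confidence level and choice of bounds on the factors. The result proves the conjecture and shows that the conjectured rate is itself not sharp: *i)* once the sample size exceeds the effective dimension, the two largest bounds may be arbitrarily large at no cost, and *ii)* the smallest bound selects an effective dimension given by a log-determinant. We also obtain matching bounds over arbitrary symmetric convex sets and uniformly over the non-linearities, and we apply the result to Hessians of empirical risks.

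## 1. Introduction

Let $a,a_1,\dots,a_n$ be i.i.d. random vectors in $\mathbb R^d$. For gaussian data, the error of the empirical covariance matrix is governed by the spectrum of the covariance, not by $d$ (Koltchinskii and Lounici, 2017). In learning problems, the forms $a_i^\top x$ usually pass through a non-linearity before being averaged. This led Even and Massoulié (2021) to study, for $r\ge2$ and $f=(f_1,\dots,f_r)$,

$$
Z(f)=\sup_{x_1\in K_1,\dots,x_r\in K_r}\left|\frac1n\sum_{i=1}^n\prod_{k=1}^r f_k(a_i^\top x_k)-\mathbb E\prod_{k=1}^r f_k(a^\top x_k)\right|,\tag{1}
$$

with every $K_k$ equal to the Euclidean unit ball $\mathcal B$. We keep their assumptions.

**Definition 1 (Subgaussian Vectors, Admissible Functions).** Let $\Sigma$ be positive definite with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. Set $\|x\|_\Sigma^2=x^\top\Sigma x$ and $d_{\rm eff}(s)=\sum_i(\sigma_i/\sigma_1)^{2/s}$. The vector $a$ is *$\Sigma$-subgaussian* if
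$$\mathbb P(|a^\top x|>t)\le2\exp\big(-t^2/(2\|x\|_\Sigma^2)\big)\qquad\text{for all }x\ne0,\ t>0.$$
Given *envelopes* $B_1,\dots,B_r\in(0,\infty]$, let $\mathcal F_k$ be the set of 1-Lipschitz functions $\mathbb R\to[-B_k,B_k]$ that vanish at $0$. We call $f$ *admissible* if $f_k\in\mathcal F_k$ for all $k$, and write $Z^*$ for the supremum of $Z(f)$ over admissible $f$.

If $|f_k(a^\top x)|\le B_k$ only holds almost surely for $x\in K_k$, clipping $f_k$ makes it admissible without changing (1). The main theorem of Even and Massoulié (2021), stated there without absolute values, gives at confidence $1-e^{-\lambda}$ the rate

$$
\sigma_1^r\left(\sqrt{\frac{d_{\rm eff}(1)\ln d+\lambda}{n}}+\frac{d_{\rm eff}(r)\ln d+\lambda}{n}\Big(\frac{B_1\cdots B_r}{\sigma_1^r}\Big)^{1-2/r}\right).\tag{2}
$$

Their Remark 3 conjectures that $\ln d$ can be removed and that $d_{\rm eff}(r)$ can be lowered to $d_{\rm eff}(1)$.

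For linear $f_k$, Zhivotovskiy (2024) obtained a dimension-free bound for large $n$. Al-Ghattas, Chen and Sanz-Alonso (2025) then found the optimal rate

$$
\sigma_1^r\left(\sqrt{D/n}+D^{r/2}/n\right),\qquad D=d_{\rm eff}(1)+\lambda,\tag{3}
$$

and Abdalla and Vershynin (2026) simplified the proof. The result closest to ours is Theorem 2.2 of Chen and Sanz-Alonso (2026). It treats products of distinct subgaussian classes, and so extends (3) to moments of fixed order of $Z(f)$ for Lipschitz $f_k$. These bounds ignore the envelopes, and neither (2) nor (3) implies the other. Oliveira, Rico and Thompson (2026) study a related process in which a product of linear forms is truncated as a whole.

### 1.1 Theoretical Contributions

We find the exact worst-case order of (1). Write $\wedge$ and $\vee$ for minimum and maximum, and order the envelopes as $B_1\ge\dots\ge B_r$.

*i)* If $n\ge D$ and $B_r\ge\sigma_1$, the order is
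$$
\sigma_1^r\sqrt{\frac Dn}+\sigma_1^2\,\frac Dn\prod_{k=3}^r\big(B_k\wedge\sigma_1\sqrt D\big),
$$
which involves neither $B_1$ nor $B_2$.

*ii)* If $B_r<\sigma_1$, the dimension in the first term has to be measured at scale $B_r$, in the following sense.

**Definition 2 (Effective Dimension at Scale $b$).** For $b>0$, let $d_\Sigma(b)=\ln\det(I_d+\Sigma/b^2)$.

*iii)* We give matching upper and lower bounds for arbitrary symmetric convex sets $K_k$, and for $Z^*$. The latter covers non-linearities chosen after seeing the data.

**Truncation and Chaining.** We treat the few large values of $|a_i^\top x|$ separately, following Bourgain (1999) and Adamczak et al. (2010). Controlling product processes through order statistics is the method of Mendelson (2016), also used by Chen and Sanz-Alonso (2026). Two further steps give the sharp dependence on the envelopes. Lemma 2 sums the large values over all scales without a logarithmic loss. Lemma 3 shows that, on one fixed event, the remaining process has subgaussian increments.

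### 1.2 Applications in Empirical Risk Minimization

The Hessian of a linear model is a product of two linear factors and one bounded factor, so the envelopes are very unequal. Take $\Sigma=I_d$, $\lambda=1$, $n\ge d$ and $(B_1,B_2,B_3)=(\sqrt d,\sqrt d,1)$. The three rates are then as follows.

| Bound | Rate | Sample size for constant error |
|---|---|---|
| (2) | $\sqrt{d\ln d/n}+d^{4/3}\ln d/n$ | $d^{4/3}\ln d$ |
| (3) | $\sqrt{d/n}+d^{3/2}/n$ | $d^{3/2}$ |
| Theorem 1 | $\sqrt{d/n}$ | $d$ |

**Organization of the paper.** Section 2 states the concentration bounds, Section 3 computes the complexity of an ellipsoid, and Section 4 treats Hessians. Proofs are in the appendices. Throughout, $c$ and $C$ are positive constants that depend only on $r$ and may change between occurrences, and $\asymp$ denotes equality up to such constants.

## 2. Main Theoretical Results

### 2.1 Optimal Bound With Centering

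**Theorem 1 (Optimal Concentration on the Ball).** Let $r\ge2$, $n\ge1$, $\lambda\ge1$ and $K_1=\dots=K_r=\mathcal B$. Let $B_1\ge\dots\ge B_r$, $b_k=B_k\wedge\sigma_1$ and $D=d_{\rm eff}(1)+\lambda$. Define

$$
\mathcal R=b_1\cdots b_r\sqrt{1\wedge\frac{d_\Sigma(b_r)+\lambda}{n}}
+\Big(1\wedge\frac Dn\Big)\prod_{k=1}^2\Big(B_k\wedge\sigma_1\sqrt{1\vee\tfrac Dn}\Big)\prod_{k=3}^r\big(B_k\wedge\sigma_1\sqrt D\big).
$$

1. If $a$ is $\Sigma$-subgaussian and $f$ is admissible, then $\mathbb P(Z(f)>C\mathcal R)\le e^{-\lambda}$.
2. If $a\sim\mathcal N(0,\Sigma)$, some admissible $f$ satisfies $\mathbb P(Z(f)\ge c\mathcal R)\ge e^{-C\lambda}$.
3. Both statements hold for $Z^*$ once $d_\Sigma(b_r)$ is replaced by $d_\Sigma(b_r)+\sigma_1/b_r$.

**Remark 1.** We check in Appendix D that, for all values of the parameters,

$$
\mathcal R\le\sigma_1^r\left(\sqrt{\frac Dn}+\frac Dn\min\Big\{\Big(\frac{B_1\cdots B_r}{\sigma_1^r}\Big)^{1-2/r},\ D^{r/2-1}\Big\}\right).\tag{4}
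$$

Theorem 1 therefore contains both (3) and the conjectured form of (2).

**Remark 2.** The lower bound holds for each $\Sigma$, and is a worst case over $f$ only. A particular $f$ may concentrate better. In our examples one $f_k$ is odd, so the lower bound also holds without the absolute values in (1).

**Remark 3.** If $B_r\ge\sigma_1$, uniformity over $f$ costs only a constant factor. For a single unbounded factor, $Z^*$ is a max-sliced Wasserstein distance, which is studied by Bartl and Mendelson (2026).

### 2.2 Extension to Symmetric Convex Sets

For $K\subset\mathbb R^d$, let $w(K)=\mathbb E\sup_{x\in K}g^\top x$ with $g\sim\mathcal N(0,\Sigma)$. Let $N(K,b)$ be the least number of closed $\|\cdot\|_\Sigma$-balls of radius $b$ that cover $K$.

**Definition 3 (Complexity at Scale $b$).**
$$\mathcal D(K,b)=\ln N(K,b)+b^{-2}\,w\big(K\cap\{\|x\|_\Sigma\le b\}\big)^2.$$

Let $K_1,\dots,K_r$ be compact, convex, symmetric and different from $\{0\}$. The envelopes need not be ordered. Set

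$$
\rho_k=\max_{x\in K_k}\|x\|_\Sigma,\quad b_k=B_k\wedge\rho_k,\quad \bar b=\prod_kb_k,\quad D_k=\frac{w(K_k)^2}{\rho_k^2}+\lambda,\quad \bar D=\max_kD_k,
$$
$$
\Delta=\max_k\mathcal D(K_k,b_k)+\lambda,\qquad q_k(m)=\rho_k\sqrt{\frac{D_k}m+\ln\frac{en}m},\qquad\phi(m)=\prod_k\big(B_k\wedge q_k(m)\big).
$$

The two terms of the rate are

$$
\mathcal G=\bar b\sqrt{1\wedge\frac\Delta n},\qquad\mathcal Q=\max_{m\in\mathbb N,\ 1\le m\le n\wedge\bar D}\ \frac mn\,\phi(m).
$$

The first measures the fluctuations of the whole sample. The second is the largest contribution of a small group of $m$ observations. Define $\mathcal G^*$ like $\mathcal G$, with $\Delta^*=\Delta+\max_k\rho_k/b_k$ in place of $\Delta$.

**Theorem 2 (Optimal Concentration on Convex Sets).** Let $\lambda\ge1$. If $a$ is $\Sigma$-subgaussian, then

$$
\sup_{f\text{ admissible}}\|Z(f)\|_{L^\lambda}\le C(\mathcal G+\mathcal Q),\qquad\|Z^*\|_{L^\lambda}\le C(\mathcal G^*+\mathcal Q).
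$$

If $a\sim\mathcal N(0,\Sigma)$, both inequalities can be reversed, with $c$ in place of $C$. Statements 1 and 2 of Theorem 1 hold for $Z(f)$ with rate $\mathcal G+\mathcal Q$, and for $Z^*$ with rate $\mathcal G^*+\mathcal Q$.

### 2.3 Optimal Bound Without Centering

**Corollary 1 (Concentration Without Centering).** Let $Y$ be the supremum of $\frac1n\sum_i\prod_k|f_k(a_i^\top x_k)|$ over admissible $f$ and $x_k\in K_k$. If $a$ is $\Sigma$-subgaussian, then $\|Y\|_{L^\lambda}\le C(\bar b+\mathcal Q)$. If $a\sim\mathcal N(0,\Sigma)$, then $\|Y\|_{L^\lambda}\asymp\bar b+\mathcal Q$. On the ball, $\bar b+\mathcal Q\asymp\bar b+\mathcal R$.

By (4), this replaces $d_{\rm eff}(r)\ln d$ by $d_{\rm eff}(1)$ in Theorem 2 of Even and Massoulié (2021) as well.

## 3. Metric Entropy and Local Width of Ellipsoids

Mourtada (2023) characterizes related complexity measures of convex sets by combining covering numbers and local widths, as in Definition 3. For an ellipsoid the sum is explicit, and a volume argument is enough to compute it.

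**Proposition 1 (Complexity of an Ellipsoid).** For all $b>0$, $\mathcal D(\mathcal B,b)\asymp d_\Sigma(b)$, with universal constants.

At the largest scale, $d_\Sigma(\sigma_1)\asymp d_{\rm eff}(1)$. At smaller scales, the inequality $\ln(1+u)\le su^{1/s}$ gives

$$
d_\Sigma(b)\le\min\Big\{d\ln\big(1+\sigma_1^2/b^2\big),\ \inf_{s\ge1}\ s\,d_{\rm eff}(s)\,(\sigma_1/b)^{2/s}\Big\}.\tag{5}
$$

## 4. Statistical Preconditioning: Uniform Deviation of Hessians

Let $\ell$ be convex, with $\ell''$ bounded and Lipschitz. Let $H_x=\frac1n\sum_i\ell''(a_i^\top x)a_ia_i^\top$, where $a$ is $\Sigma$-subgaussian.

**Proposition 2 (Deviation of Hessians).** Let $R>0$, $\lambda\ge1$ and $\beta=\sigma_1\wedge\frac{\|\ell''\|_\infty}{R\|\ell''\|_{\rm Lip}}$. With probability at least $1-2e^{-\lambda}$,

$$
\sup_{\|x\|\le R}\|H_x-\mathbb EH_x\|_{\rm op}\le\mu_n:=C\|\ell''\|_\infty\sigma_1^2\left(\sqrt{\frac{d_\Sigma(\beta)+\lambda}n}+\frac{d_{\rm eff}(1)+\lambda}n\right).
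$$

When $\beta\asymp\sigma_1$, a sample size of order $d_{\rm eff}(1)$ gives constant relative accuracy. The Hessian bound of Even and Massoulié (2021) needs at least order $d_{\rm eff}(3)\sqrt{d_{\rm eff}(1)}\ln d$, and (3) needs $d_{\rm eff}(1)^{3/2}$. Both of those bounds grow linearly in $R$. By (5), ours grows like $R^{1/s}$ at the cost of $d_{\rm eff}(s)$, or like $\sqrt{\ln R}$ at the cost of $d$. For bounds in the ambient dimension with additional logarithms, see Mei, Bai and Montanari (2018).

Consider now the preconditioning scheme of Hendrikx et al. (2020). Let $F$ be the empirical risk plus $\frac\nu2\|x\|^2$. Let $\varphi$ be the same objective on $N\le n$ observations, plus $\mu_N\|x\|^2$. Applying Proposition 2 to both samples gives, with probability at least $1-4e^{-\lambda}$,
$$\nabla^2F\preceq\nabla^2\varphi\preceq\nabla^2F+4\mu_NI_d\quad\text{on }R\mathcal B.$$
The relative condition number on this ball is thus at most $1+4\mu_N/\nu$.

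## 5. Conclusion

Theorems 1 and 2 determine the worst-case order of (1) in all parameters except $r$. We have not tracked the dependence of the constants on $r$, nor identified the order of $Z(f)$ for each individual $f$.

## Appendix A. Tools and Normalization

### A.1 Classical Results

We write $P_n$ for the empirical mean, $P$ for the expectation over $a$, and $h_K(v)=\max_{x\in K}v^\top x$. The $\varepsilon_i$ are independent uniform signs, independent of the data. We set $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$ and
$$\gamma_2(T,\varrho)=\inf\sup_{t\in T}\sum_{s\ge0}2^{s/2}\varrho(t,T_s),$$
where the infimum is over subsets with $|T_0|=1$ and $|T_s|\le2^{2^s}$.

**(T1) Generic chaining** (Vershynin, 2018, Sections 8.5 and 8.6). If a separable process satisfies $\|X_s-X_t\|_{\psi_2}\le\varrho(s,t)$, then with probability at least $1-2e^{-u}$,
$$\sup_{s,t}|X_s-X_t|\le C\big(\gamma_2(T,\varrho)+\sqrt u\,{\rm diam}(T)\big).$$
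Moreover, $\gamma_2$ is at most a constant times Dudley's entropy integral. For subsets of Euclidean space it is comparable to the gaussian width.

**(T2) Two-sided Chevet inequality** (Vershynin, 2018, Theorem 11.2.4). For compact $K\subset\mathcal B$ and independent standard gaussian vectors $g_1,\dots,g_m$,
$$\mathbb E\sup_{\|u\|=1}\Big|h_K\Big(\sum_iu_ig_i\Big)-\mathbb Eh_K(g_1)\Big|\le C\sqrt m.$$

**(T3) Lower bounds for signs.** If $N$ vectors $t\in[-1,1]^n$ have pairwise Euclidean distances at least $\alpha$, then $\mathbb E\max_t\sum_i\varepsilon_it_i\ge c\,(\alpha\sqrt{\ln N}\wedge\alpha^2)$ (Talagrand, 2021, Section 6.4). Also, $\|\frac1n\sum_i\varepsilon_i\|_{L^\lambda}\ge c\sqrt{1\wedge\lambda/n}$ for $\lambda\ge1$ (Hitczenko, 1993).

We use two elementary properties of $\gamma_2$. On a product of at most $2r$ spaces with the sum metric, it is at most $C$ times the sum of its values on the factors. On a union of $N$ sets $T^j$, it is at most $C({\rm diam}\cdot\sqrt{\ln N}+\max_j\gamma_2(T^j))$. To see this, take products of the approximating sets in the first case. In the second, take their unions once $2^{2^s}\ge N$, and a single point before. In both cases shift $s$ by a constant.

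### A.2 Normalization

Replace $a$ by $\Sigma^{-1/2}a$, $K_k$ by $\Sigma^{1/2}K_k/\rho_k$, $f_k$ by $f_k(\rho_k\,\cdot)/\rho_k$ and $B_k$ by $B_k/\rho_k$. This divides both sides of Theorem 2 by $\prod_k\rho_k$. In Appendices A to C we therefore assume $\Sigma=I_d$ and $\rho_k=1$, and we write $w_k=w(K_k)$.

Every $f_k\in\mathcal F_k$ satisfies
$$|f_k(t)|\le B_k\wedge|t|\le b_k(1\vee|t|).\tag{6}$$
The second inequality gives, for $1\le m\le n$,
$$\frac mn\prod_k\Big(B_k\wedge\sqrt{\ln(en/m)}\Big)\le\bar b\,\frac mn\ln^{r/2}\frac{en}m\le C\bar b\sqrt{\frac mn}.\tag{7}$$

Let $\varrho_k(x,x')=1\wedge(\|x-x'\|/b_k)$. The intersection of $K_k$ with a ball of radius $b_k$ lies in a translate of $2(K_k\cap b_k\mathcal B)$. By (T1) and the union property,
$$\gamma_2(K_k,\varrho_k)\le C\sqrt{\mathcal D(K_k,b_k)}.\tag{8}$$
Since $\|x-x'\|\le2\varrho_k(x,x')$ on $K_k$, we also have $w_k\le C\gamma_2(K_k,\varrho_k)$. Hence
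$$\bar D\le C\Delta.\tag{9}$$

## Appendix B. Proof of Theorem 2: Upper Bounds

### B.1 Large Coordinates

Let $v_1(x)\ge\dots\ge v_n(x)$ be the numbers $|a_i^\top x|$ in decreasing order. The first lemma is standard.

**Lemma 1 (Order Statistics).** There is a constant $C_1\ge1$ and an event $\Omega$ of probability at least $1-e^{-\lambda}$ on which, for all $k$, $x\in K_k$ and $m\le n$,
$$\sum_{i\le m}v_i(x)^2\le C_1^2\,m\,q_k(m)^2.$$
In particular, $v_m(x)\le C_1q_k(m)$ on $\Omega$.

*Proof.* Fix $k$, a set $I$ of size $m$ and a unit vector $u\in\mathbb R^I$. The process $x\mapsto\sum_{i\in I}u_i(a_i-\mathbb Ea)^\top x$ has $\psi_2$-increments at most $C\|x-x'\|$. By (T1), its supremum over $K_k$ is at most $C(w_k+\sqrt t)$ with probability at least $1-2e^{-t}$.

Take $t=\lambda+\ln(2r)+4m\ln(en/m)$. Apply a union bound over $k$, $m$, the at most $(en/m)^m$ sets $I$, and a $\frac12$-net of at most $5^m$ unit vectors $u$. The failure probability is at most $e^{-\lambda}\sum_{m\ge1}(5e^{-3})^m\le e^{-\lambda}$. Passing from the net to the sphere costs a factor $2$. Restoring the mean adds at most $\sqrt m\,\|\mathbb Ea\|\le C\sqrt m$ to the Euclidean norm. ∎

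**Lemma 2 (Contribution of $M$ Observations).** On $\Omega$, for all $x_k\in K_k$ and $|I|\le M\le n$,
$$\sum_{i\in I}\prod_k\big(B_k\wedge|a_i^\top x_k|\big)\le C\max_{m\le M}m\,\phi(m).$$

*Proof.* By the rearrangement inequality, the left side is at most $\sum_{i\le M}\prod_k(B_k\wedge v_i(x_k))$. Consider the $2r$ conditions
$$q_k(i)\le B_k,\qquad i\ln(en/i)\le D_k\qquad(1\le k\le r).$$
Each is monotone in $i$. So $\{1,\dots,M\}$ splits into at most $2r+1$ intervals on which all of them have a constant truth value. Fix such an interval $J=\{s,\dots,t\}$. Call $k$ *active* if both of its conditions hold on $J$.

*Suppose two distinct indices $k,l$ are active.* By Cauchy–Schwarz and Lemma 1,
$$\sum_{i\in J}v_i(x_k)v_i(x_l)\le C_1^2\,t\,q_k(t)q_l(t)\le2C_1^2\sqrt{D_kD_l}\le2C_1^2\,s\,q_k(s)q_l(s).$$
Here $q_k(s)\le B_k$ and $q_l(s)\le B_l$. Each remaining factor, of index $j$, is at most $C_1(B_j\wedge q_j(s))$. The sum over $J$ is therefore at most $Cs\phi(s)$.

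*Suppose at most one index is active.* Let $i\in J$. The active index, if there is one, satisfies $q_k(i)\le\sqrt{t/i}\,q_k(t)$, because $i\,q_k(i)^2$ is increasing. For an inactive index, either $B_k\wedge q_k=B_k$ throughout $J$, or
$$q_k(i)^2\le2\ln(en/i)\le2\ln(et/i)\ln(en/t)\le2\ln(et/i)\,q_k(t)^2.$$
Hence $\phi(i)\le C\sqrt{t/i}\,\ln^{r/2}(et/i)\,\phi(t)$. Since $u^{-1/2}\ln^{r/2}(e/u)$ is decreasing and integrable on $(0,1)$, the sum over $J$ is at most $C_1^r\sum_{i\in J}\phi(i)\le Ct\phi(t)$. ∎

### B.2 A Self-Normalized Increment Bound

The next lemma is a variant of the multiplier argument of Mendelson (2016). Its truncation level is the usual one for the links of a chain, as in Bartl and Mendelson (2026).

**Lemma 3.** Let $\xi,W,\delta$ be functions of $a$ with $|\xi|\le W|\delta|$, $\|W\|_{L^8}\le1$ and $\|\delta\|_{\psi_2}\le1$. For every $u>0$, with probability at least $1-3e^{-u}$,
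$$|(P_n-P)\xi|\le C\sqrt{u/n}\,\big(1+\sqrt{P_nW^2}\big).$$

*Proof.* By Cauchy–Schwarz, $P\xi^4\le C$. Let $\theta=\sqrt{n/u}$ and $A=\{|\xi|>\theta\}$. Then $P(A)\le Cu^2/n^2$ and $P(|\xi|\mathbf 1_A)\le P\xi^2/\theta\le C\sqrt{u/n}$. Bernstein's inequality gives, with probability at least $1-2e^{-u}$,
$$|(P_n-P)(\xi\mathbf 1_{A^c})|\le C\big(\sqrt{u/n}+\theta u/n\big)\le C\sqrt{u/n}.$$
Next, $Pe^{\delta^2\mathbf 1_A/2}\le1+\sqrt{2P(A)}\le e^{Cu/n}$. By independence and Markov's inequality, $P_n(\delta^2\mathbf 1_A)\le Cu/n$ with probability at least $1-e^{-u}$. On this event, Cauchy–Schwarz gives $P_n(|\xi|\mathbf 1_A)\le C\sqrt{u/n}\sqrt{P_nW^2}$. Add the three bounds. ∎

### B.3 End of the Proof

We treat both upper bounds together. For $Z=Z(f)$, set $\mathcal H_k=\{f_k\}$ and $V=\Delta$. For $Z=Z^*$, set $\mathcal H_k=\mathcal F_k$ and $V=\Delta^*$. The target rate is $\mathcal T=\bar b\sqrt{1\wedge V/n}+\mathcal Q$.

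Let $M=n\wedge\lceil V\vee\bar D\rceil$. By (9), $M\asymp n\wedge V$. For $m\ge\bar D$ we have $q_k(m)^2\le2\ln(en/m)$, so (7) gives
$$\max_{m\le M}\frac mn\phi(m)\le C\mathcal T.\tag{10}$$
By (6), $\prod_k(B_k\wedge|a^\top x_k|)$ has $L^2$-norm at most $C\bar b$. If $M=n$, Lemma 2 and (10) thus give $Z\le C\mathcal T$ on $\Omega$. In Steps 1 to 3 we assume $M<n$, so that $M\ge V\vee\bar D$.

**Step 1: Clipping.** On $\Omega$, for $x\in K_k$,
$$v_i(x)\le C_1\sqrt{2\ln(en/i)}\qquad(M\le i\le n).\tag{11}$$
Let $\tau=C_1\sqrt{2\ln(en/M)}$, and let $[t]_\tau$ be the projection of $t$ on $[-\tau,\tau]$. For $\zeta=(f_k,x_k)_{k\le r}\in T:=\prod_k(\mathcal H_k\times K_k)$, define
$$U_\zeta(a)=\prod_k\frac{f_k([a^\top x_k]_\tau)}{b_k}.$$
The difference $\prod_kf_k(a^\top x_k)-\bar bU_\zeta(a)$ vanishes unless $|a^\top x_k|>\tau$ for some $k$. Its absolute value is at most $2\prod_k(B_k\wedge|a^\top x_k|)$.

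By (11), for each $k$ fewer than $M$ observations satisfy $|a_i^\top x_k|>\tau$. So by Lemma 2 and (10), the empirical mean of the absolute difference is at most $C\mathcal T$ on $\Omega$. By Cauchy–Schwarz, its expectation is at most $C\bar b(2re^{-\tau^2/2})^{1/2}\le C\bar b\sqrt{M/n}$. Hence, on $\Omega$,
$$Z\le C\mathcal T+\bar b\sup_{\zeta\in T}|(P_n-P)U_\zeta|.\tag{12}$$

**Step 2: Increments.** Set $\|g\|_*=\sup_t|g(t)|/(1+t^2)$ and
$$\varrho(\zeta,\tilde\zeta)=\sum_k\Big(\varrho_k(x_k,\tilde x_k)+\frac{\|f_k-\tilde f_k\|_*}{b_k}\Big).$$
Fix $\zeta,\tilde\zeta$. Write $t_k=[a^\top x_k]_\tau$, $\tilde t_k=[a^\top\tilde x_k]_\tau$ and $S=1+\max_k(|t_k|\vee|\tilde t_k|)$. By (6), every factor of $U_\zeta$ or $U_{\tilde\zeta}$ is at most $S$ in absolute value. Moreover,
$$|f_k(t_k)-\tilde f_k(\tilde t_k)|\le\big(|a^\top(x_k-\tilde x_k)|\wedge2b_kS\big)+S^2\|f_k-\tilde f_k\|_*.$$
Changing one factor at a time gives $|U_\zeta-U_{\tilde\zeta}|\le W\delta$, where
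$$W=2S^{r+1},\qquad\delta=\sum_k\left(\Big(1\wedge\frac{|a^\top(x_k-\tilde x_k)|}{b_k}\Big)+\frac{\|f_k-\tilde f_k\|_*}{b_k}\right).$$
Subgaussianity gives $\|W\|_{L^8}\le C$ and $\|\delta\|_{\psi_2}\le C\varrho(\zeta,\tilde\zeta)$. On $\Omega$, clipping and (11) give
$$P_nW^2\le C\Big(1+\frac Mn\tau^{2r+2}+\frac1n\sum_{i\le n}\ln^{r+1}\frac{en}i\Big)\le C.$$
Let $X_\zeta=\mathbf 1_\Omega\sqrt n\,(P_n-P)U_\zeta$. We apply Lemma 3 without conditioning, and then use the last bound on $\Omega$. For every $u>0$,
$$\mathbb P\big(|X_\zeta-X_{\tilde\zeta}|>C\sqrt u\,\varrho(\zeta,\tilde\zeta)\big)\le3e^{-u}.$$
So $X$ has $\psi_2$-increments at most $C\varrho$. It has continuous paths and vanishes when $x_1=0$.

**Step 3: Chaining.** By (6), ${\rm diam}(T,\varrho)\le3r$. We bound the entropy of $\mathcal F_k$ by a change of variable; a similar device appears in In et al. (2026). The map $g\mapsto g(\tan s)\cos^2s$ is an isometry from $\|\cdot\|_*$ to the sup norm on $(-\pi/2,\pi/2)$. For $g\in\mathcal F_k$, the image vanishes at $0$, and its derivative $g'(\tan s)-2g(\tan s)\sin s\cos s$ is bounded by $3$.

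The usual grid construction for Lipschitz functions on an interval thus bounds the $\eta$-entropy of $(\mathcal F_k,\|\cdot\|_*)$ by $C/\eta$. Dudley's bound gives
$$\gamma_2(\mathcal F_k,\|\cdot\|_*/b_k)\le C\int_0^2(b_k\eta)^{-1/2}d\eta\le Cb_k^{-1/2}.$$
With (8), we get $\gamma_2(T,\varrho)\le C\sqrt V$ in both cases. By (T1), $\sup_\zeta|X_\zeta|\le C\sqrt V$ with probability at least $1-2e^{-\lambda}$. Together with (12), this proves
$$\mathbb P(Z>C\mathcal T)\le3e^{-\lambda}.$$

**Step 4: Moments.** Now let $\lambda$ vary. For $t\ge1$,
$$\mathcal T(t\lambda)\le2t^{r/2+1}\mathcal T(\lambda).\tag{13}$$
Indeed, $V$ and $\bar D$ grow by a factor at most $t$, and $\phi$ by at most $t^{r/2}$. An integer $m\le t\bar D$ can be replaced by $m\wedge\lfloor\bar D\rfloor\ge m/(2t)$, which does not decrease $\phi$.

Thus $\mathbb P(Z>Ct^{r/2+1}\mathcal T(\lambda))\le3e^{-t\lambda}$ for all $t\ge1$. Integrating gives $\|Z\|_{L^\lambda}\le C\mathcal T(\lambda)$. Markov's inequality then gives the upper tail bound with probability $e^{-\lambda}$. ∎

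## Appendix C. Proof of Theorem 2: Tightness

Let $a\sim\mathcal N(0,I_d)$. Choose unit vectors $e_k\in K_k$ and let $E$ be their span. Write $a_i=y_i+z_i$, with independent components $y_i\in E$ and $z_i\in E^\perp$. For compact $K\subset\mathcal B$,
$$\mathbb Eh_K(z_1)\ge w(K)-\mathbb E\|y_1\|\ge w(K)-\sqrt r.\tag{14}$$
In every example below, one function $f_j$ is odd and the others are even. The product is then odd in $a$, so it is centered. Multiplying the $i$-th summand by $\varepsilon_i$ leaves the law of the whole process unchanged.

### C.1 The Terms $\mathcal G$ and $\mathcal G^*$

Fix $j$ and write $b=b_j$. For $k\ne j$, take $f_k(t)=|t|\wedge b_k$ and $x_k=e_k$. Set
$$\omega(a)=\prod_{k\ne j}\Big(1\wedge\frac{|a^\top e_k|}{b_k}\Big).$$
This function is even, takes values in $[0,1]$, and depends only on the projection of $a$ on $E$. Since $b_k\le1$, we have $\mathbb P(\omega<s^r)\le rs$ for $0<s<1$. For odd $f_j$,
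$$Z(f)\ge\bar b\sup_{x\in K_j}\big|P_n\big[\omega(a)f_j(a^\top x)/b\big]\big|.\tag{15}$$

**Lemma 4 (Separated Families).** Consider $N\ge2$ odd functions $g:\mathbb R^d\to[-1,1]$ whose pairwise $L^2(P)$-distances are at least a universal constant $\eta>0$. Then
$$\Big\|\max_g|P_n(\omega g)|\Big\|_{L^\lambda}\ge c\sqrt{1\wedge\frac{\ln N+\lambda}n}.$$

*Proof.* With $s=\eta^2/(8r)$, distinct members satisfy $P\omega^2(g-\tilde g)^2\ge s^{2r}(\eta^2-4rs)=:c_1>0$. In particular, some member has $P|\omega g|\ge P\omega^2g^2\ge c_1/4$. For this member, symmetry, Jensen's inequality and (T3) give
$$\|P_n(\omega g)\|_{L^\lambda}\ge P|\omega g|\cdot\Big\|\frac1n\sum_i\varepsilon_i\Big\|_{L^\lambda}\ge c\sqrt{1\wedge\lambda/n}.$$

Now keep $N'=N\wedge\lfloor e^{nc_1^2/64}\rfloor$ members. If $N'<2$, then $n\le C$ and the last display suffices. Otherwise $\ln N'\ge c(n\wedge\ln N)$. By Hoeffding's inequality, a given pair has $P_n\omega^2(g-\tilde g)^2<c_1/2$ with probability at most $e^{-nc_1^2/32}$. So with probability at least $1/2$, no pair does. Insert the signs $\varepsilon_i$ and, on this event, apply (T3) conditionally on the data with $\alpha=\sqrt{c_1n/2}$. This gives $\mathbb E\max_g|P_n(\omega g)|\ge c\sqrt{1\wedge(\ln N)/n}$. ∎

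**The covering number.** Take $f_j(t)=b\sin(t/b)$. This choice is suggested by the logarithmic dependence on the diameter for random Fourier features (Sriperumbudur and Szabó, 2015).

Let $T\subset K_j/b$ be a maximal set that contains $0$ and $e_j/b$ and has pairwise distances at least $1$. Then $|T|\ge2\vee N(K_j,b)$. For distinct nonzero $x,x'\in T$,
$$\mathbb E\sin^2(a^\top x)=\tfrac12\big(1-e^{-2\|x\|^2}\big)\ge\tfrac12(1-e^{-2}),$$
$$2\,\mathbb E\sin(a^\top x)\sin(a^\top x')=e^{-\|x-x'\|^2/2}-e^{-\|x+x'\|^2/2}\le e^{-1/2}.$$
Since $1-e^{-2}-e^{-1/2}>1/4$, the functions $\sin(a^\top x)$, $x\in T$, are $\frac12$-separated in $L^2(P)$. Lemma 4 and (15) give
$$\|Z(f)\|_{L^\lambda}\ge c\bar b\sqrt{1\wedge\frac{\ln N(K_j,b)+\lambda}n}.\tag{16}$$

**The local width.** Keep the same $f$. Let $K'=(K_j/b)\cap\mathcal B$ and $w=w(K')$. If $w\le8\sqrt r$, then $w^2\le C\lambda$, which (16) already covers. Assume $w>8\sqrt r$.

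Let $\kappa=\sqrt{P\omega}\in[c,1]$ and $\bar z=\frac1n\sum_iz_i$. Each $a_i'=a_i-\bar z$ is independent of $\bar z$, is centered gaussian with covariance at most $I_d$, and satisfies $\omega(a_i')=\omega(a_i)$. Condition on $\bar z$, and choose $x\in\kappa K'$ with $\bar z^\top x=1\wedge\kappa h_{K'}(\bar z)$. Since $\omega$ is even and $\omega\cos t\ge\omega-t^2/2$,
$$\mathbb E[\omega(a_i)\sin(a_i^\top x)\mid\bar z]=\sin(\bar z^\top x)\,\mathbb E[\omega(a_i')\cos(x^\top a_i')\mid\bar z]\ge\frac{\kappa^2}2\sin(\bar z^\top x).$$
The variable $\sqrt n\,h_{K'}(\bar z)$ has mean at least $7w/8$ by (14), and variance at most $1$ by the gaussian Poincaré inequality. So it exceeds $w/2$ with probability at least $1/2$. By (15),
$$\mathbb EZ(f)\ge c\bar b\,(1\wedge w/\sqrt n).$$
Choose $j$ to maximize $\mathcal D(K_j,b_j)$. Together with (16), this proves $\|Z(f)\|_{L^\lambda}\ge c\mathcal G$.

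**Varying the non-linearity.** Let $J=\lfloor1/b\rfloor$, so that $1/2\le Jb\le1$. For $\chi\in\{-1,1\}^J$, let $g_\chi$ be the odd function equal to $\chi_l\frac b\pi|\sin(\pi t/b)|$ on $[(l-1)b,lb]$ for $l\le J$, and to $0$ on $[Jb,\infty)$. It belongs to $\mathcal F_j$.

By the Varshamov–Gilbert bound, there are at least $e^{J/8}$ sign vectors that differ pairwise in at least $J/4$ places. The gaussian density is bounded below on $[0,1]$, so the corresponding functions $g_\chi(a^\top e_j)/b$ are separated in $L^2(P)$ by a universal constant. Lemma 4 and (15) give $\|Z^*\|_{L^\lambda}\ge c\bar b\sqrt{1\wedge1/(nb_j)}$ for every $j$. Hence $\|Z^*\|_{L^\lambda}\ge c\mathcal G^*$.

### C.2 The Term $\mathcal Q$

Let $m$ attain the maximum in $\mathcal Q$, and let $j$ maximize $w_j$. Set $L^2=\lambda/m+\ln(en/m)$, so that $q_k(m)^2=w_k^2/m+L^2$. Call $k$ *wide* if $w_k\ge C_2\sqrt m\,L$, where $C_2\ge1$ is a large constant fixed in Step 2.

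Suppose $j$ is not wide and $m>\lambda$. Then every $q_k(m)$ is at most $C\sqrt{\ln(en/m)}$. By (7) and (9), $\mathcal Q\le C\mathcal G$, and Section C.1 suffices. We may thus assume that $j$ is wide or $m\le\lambda$. Take
$$f_j(t)={\rm sign}(t)\,(|t|\wedge B_j),\qquad f_k(t)=|t|\wedge B_k\quad(k\ne j).$$

**Step 1: Observations that are large along every $e_k$.** The set
$$A=\big\{y\in E:\ \min_k|y^\top e_k|\ge1/(8r),\ \|y\|\le4\sqrt r\big\}$$
has gaussian measure at least $1-\frac18-\frac1{16}\ge\frac34$. Let $s^2=1+(L^2-1)/(8r)$, so that $1\vee(L/\sqrt{8r})\le s\le L$. A change of variables gives
$$\mathbb P(y_1\in sA)\ge\tfrac34e^{-8r(s^2-1)}=\frac{3m}{4n}e^{-\lambda/m}.$$
Let $m'=\lceil m/4\rceil$. By the Paley–Zygmund inequality, a binomial variable with parameters $(n,\frac{3m}{4n})$ is at least $m'$ with probability at least $1/6$. If each success is then retained independently with probability $e^{-\lambda/m}$, the first $m'$ are all retained with probability at least $e^{-\lambda}$.

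So with probability at least $e^{-\lambda}/6$, there is a set $I$ of size $m'$, determined by the $y_i$, such that
$$|a_i^\top e_k|\ge cL,\qquad\|y_i\|\le4\sqrt r\,L\qquad(i\in I,\ k\le r).\tag{17}$$

**Step 2: Wide indices.** Condition on such $y_i$. Apply (T2) in $E^\perp$ to the projection of each $K_k$, and use Markov's inequality, (14) and (17). With conditional probability at least $1/2$, for every wide $k$ and every unit vector $u\in\mathbb R^I$,
$$h_{K_k}\Big(\sum_{i\in I}u_ia_i\Big)\ge w_k-\sqrt r-C\sqrt m-4\sqrt{rm}\,L\ge\frac{w_k}2,$$
provided $C_2$ is large enough. The left side is the support function of the compact convex set $\{(a_i^\top x)_{i\in I}:x\in K_k\}$. This set therefore contains the centered ball of radius $w_k/2$.

**Step 3: Choice of the $x_k$.** Fix data for which Steps 1 and 2 succeed, and insert the signs $\varepsilon_i$. By Jensen's inequality in $(\varepsilon_i)_{i\notin I}$, deleting the summands outside $I$ does not increase the conditional $\lambda$-th moment of the supremum.

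For wide $k$, choose $x_k\in K_k$ with $a_i^\top x_k=\varepsilon_iw_k/(2\sqrt m)$ for all $i\in I$. For the other $k$, take $x_k=e_k$. In both cases $|a_i^\top x_k|\ge cq_k(m)$ on $I$. So each summand $\varepsilon_i\prod_kf_k(a_i^\top x_k)$ with $i\in I$ has absolute value at least $c\phi(m)$.

If $j$ is wide, all these summands are positive. Otherwise no index is wide and $m\le\lambda$, so they are all positive with probability $2^{-m'}\ge2^{-\lambda}$. We conclude that
$$\mathbb EZ(f)^\lambda\ge\tfrac1{12}(2e)^{-\lambda}\Big(c\,\frac mn\phi(m)\Big)^\lambda,$$
and hence $\|Z(f)\|_{L^\lambda}\ge c\mathcal Q$.

### C.3 From Moments to Tails

Take the better of the two constructions for $Z=Z(f)$, or take $Z=Z^*$. In the notation of Section B.3, we have shown $\|Z\|_{L^\lambda}\ge c\mathcal T(\lambda)$. The upper bound and (13) give $\|Z\|_{L^{2\lambda}}\le C\mathcal T(\lambda)$. The Paley–Zygmund inequality for $Z^\lambda$ now yields
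$$\mathbb P\big(Z\ge\tfrac12\|Z\|_{L^\lambda}\big)\ge(1-2^{-\lambda})^2\left(\frac{\|Z\|_{L^\lambda}}{\|Z\|_{L^{2\lambda}}}\right)^{2\lambda}\ge e^{-C\lambda}.$$
This completes the proof of Theorem 2. ∎

## Appendix D. The Unit Ball and Consequences

### D.1 Proof of Proposition 1

After a linear change of variables, $\mathcal D(\mathcal B,b)=\ln N(\mathcal E,1)+w(\mathcal E\cap\mathcal B)^2$. Here $\mathcal E$ is the ellipsoid with semi-axes $s_i=\sigma_i/b$, and $N$ and $w$ are Euclidean.

The ellipsoid $\mathcal E'$ with semi-axes $s_i\wedge1$ satisfies $\mathcal E'\subset\mathcal E\cap\mathcal B\subset\sqrt2\,\mathcal E'$. Hence $w(\mathcal E\cap\mathcal B)^2\asymp\sum_i(s_i^2\wedge1)$. Projecting on the axes with $s_i>1$ and comparing volumes gives $\ln N(\mathcal E,1)\ge\sum_i\ln(s_i\vee1)$.

Conversely, let $\mathcal E_I$ be the projection of $\mathcal E$ on the axes $I=\{i:s_i>1/2\}$. Every point of $\mathcal E$ is within $1/2$ of $\mathcal E_I$. The open balls of radius $1/4$ around a maximal $\frac12$-separated subset of $\mathcal E_I$ are disjoint and lie in $\frac32\mathcal E_I$. Therefore $N(\mathcal E,1)\le\prod_{i\in I}6s_i$.

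The claim follows because $\ln(1+s^2)\asymp\ln(s\vee1)+(s^2\wedge1)$, and $\ln(6s)\le C\ln(1+s^2)$ for $s>1/2$. ∎

### D.2 Proof of Theorem 1 and Remark 1

By scaling, assume $\sigma_1=1$. All $D_k$ are equal, and $D_k\asymp D$ because $w(\mathcal B)^2\asymp{\rm Tr}\,\Sigma$. By Proposition 1, $\mathcal G$ is comparable to the first term of $\mathcal R$, and $\mathcal G^*$ to its modified version in statement 3.

All $q_k(m)$ are equal, and comparable to $\sqrt{D/m}\vee\sqrt{\ln(en/m)}$. By (7) and (9), the values of $m$ for which the logarithm is the larger term contribute at most $C\mathcal G$ to $\mathcal Q$. Rounding $m$, or changing $D$ by a constant factor, affects only constants. Hence $\mathcal G+\mathcal Q\asymp\mathcal G+\mathcal Q'$, where

$$
\mathcal Q'=\max_{m\in[1,\,n\wedge D]}\frac mn\prod_k\big(B_k\wedge\sqrt{D/m}\big)=\frac Dn\max_{t\in[t_0,\sqrt D]}\ \prod_{k\le2}\Big(1\wedge\frac{B_k}t\Big)\prod_{k\ge3}(B_k\wedge t)
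$$

and $t_0=\sqrt{1\vee D/n}$. The first product is non-increasing in $t$ and constant for $t\le B_2$. The second is non-decreasing and constant for $t\ge B_2$. Both are therefore maximal at the point of $[t_0,\sqrt D]$ nearest to $B_2$, and

$$\mathcal Q'=\frac D{nt_0^2}\prod_{k\le2}(B_k\wedge t_0)\prod_{k\ge3}(B_k\wedge\sqrt D).$$

This is the second term of $\mathcal R$. Theorem 1 now follows from Theorem 2.

For (4), note that $b_r^2d_\Sigma(b_r)\le{\rm Tr}\,\Sigma$, so the first term of $\mathcal R$ is at most $\sqrt{D/n}$. The inequality $B_k\wedge t\le B_k^{1-2/r}t^{2/r}$ gives $\mathcal Q'\le\frac Dn(B_1\cdots B_r)^{1-2/r}$. The inequality $B_k\wedge t\le t$ gives $\mathcal Q'\le D^{r/2}/n$. ∎

### D.3 Proof of Corollary 1

Use the normalization of Section A.2. The supremum over $f$ in $Y$ is attained at $f_k^\circ(t)=|t|\wedge B_k$. By (6), $Y\le Z(f^\circ)+C\bar b$. Since $\mathcal G\le\bar b$, Theorem 2 gives the upper bound.

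For gaussian data, the choice $x_k=e_k$ gives $\mathbb EY\ge c\bar b$. Also $Y\ge Z(f)$ for the examples of Appendix C, because their products are centered. So $\|Y\|_{L^\lambda}\ge c\mathcal Q$. The statement for the ball follows from Section D.2. ∎

### D.4 Proof of Proposition 2

Write $\ell''=\ell''(0)+(\ell''-\ell''(0))$. For the constant part, apply Theorem 1 with $r=2$, $f_1=f_2={\rm Id}$ and $B_1=B_2=\infty$, and use $d_\Sigma(\sigma_1)\le d_\Sigma(\beta)$.

For the other part, we may assume $\Lambda:=R\|\ell''\|_{\rm Lip}>0$. Apply Theorem 1 with $r=3$, the same $f_1,f_2$, and
$$f_3(t)=\frac{\ell''(Rt)-\ell''(0)}\Lambda,\qquad B_3=\frac{\|\ell''\|_\infty}\Lambda.$$
This function is admissible because $\ell''\ge0$, and $b_3=\beta$. The deviation of this part equals $\Lambda Z(f)$. With probability at least $1-e^{-\lambda}$, it is at most
$$C\Lambda\sigma_1^2\left(\beta\sqrt{\frac{d_\Sigma(\beta)+\lambda}n}+B_3\frac Dn\right).$$
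Since $\Lambda\beta\le\Lambda B_3=\|\ell''\|_\infty$, the proposition follows. ∎
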